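# A Clock of Length D Is Worth Exactly D − 2 Physical Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decision-time-robust semi-Markov decision process (DTR-SMDP), an adversary chooses how long each action is held, subject to a mean $c$ and a maximum $D$. Such a process is known to reduce to a transition-robust MDP built from its own dynamics. We prove a converse and find its exact range. With auxiliary states, clocks of length $D$ can reproduce all polytopic $s$-rectangular robust MDPs with at most $m$ actions and $q$ uncertain parameters per state if and only if $\min(q,m-1)\le D-2$. Reproducing a model means preserving its optimal value and the worst-case return of every stationary policy, for all bounded rewards at once. The threshold does not depend on $c$. It holds for discounted and average returns and needs no chain assumption. Necessity follows from a hierarchy theorem for robust MDPs: no finite number of extra states can replace one missing parameter. We also show that the discounted value problem is PosSLP-complete for every fixed nontrivial rational clock.

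## 1 Introduction

A simulator can be wrong about what an action does, or about when the agent will next get to act. Robust MDPs model the first error (Wiesemann et al., 2013). The DTR-SMDPs of *Temporally Robust Reinforcement Learning* (Anonymous, 2026; henceforth TRRL) model the second.

The central result of TRRL, its Theorem 3, connects the two: an average-optimal policy of a fixed-mean DTR-SMDP is optimal in an associated $s$-rectangular robust MDP. The proof assumes unichain dynamics, and the discounted version replaces the mean constraint by a different one. More importantly, the robust MDPs in question are defined as the image of the reduction. The theorem does not say which physical uncertainties a clock can express. Known two-way reductions between robust MDPs and stochastic games (Latha et al., 2026; Suilen & Pérez, 2026) do not answer this question, since their adversaries act directly on transitions. Appx. A discusses earlier work further.

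We turn the reduction into a two-way equivalence with a sharp threshold (Theorem 1). **From timing to physics.** Sec. 3.1 removes the unichain assumption and treats discounting without changing the clock set or the discount factor. **From physics to timing.** Sec. 3.2 simulates a robust MDP by a fixed MDP in which only the holding times are uncertain. **Sharpness.** Sec. 3.3 shows that no construction of any size covers one more parameter in general. **Complexity.** Sec. 3.4 classifies the exact discounted value problem. The first step adapts classical tools. The converse and its sharpness are the main contributions.

## 2 Preliminaries

**Robust MDPs.** A robust MDP (RMDP) has finite state and action sets $\mathcal S,\mathcal A$, an initial state $s_0$, and a nonempty polytope $\Xi_s$ at each state. The kernel $P(\cdot|s,a,\xi)$ and reward $R(s,a,\xi)$ are affine in $\xi\in\Xi_s$. At each step the agent picks $a$ and the adversary simultaneously picks $\xi$. The *number of parameters* is $q=\max_s\dim\Xi_s$. The adversary plays $\xi$ by drawing a vertex with mean $\xi$, and both players observe the past. An RMDP is thus a finite zero-sum stochastic game.

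**DTR-SMDPs.** Fix an integer $D\ge3$ and a real $c\in(1,D)$. The *clock set*
$$\mathcal U_{c,D}=\Big\{\tau\in\Delta_{[D]}:\sum_d d\,\tau_d=c\Big\}$$
is a polytope of dimension $D-2$. Other values of $(c,D)$ leave the adversary no choice. A DTR-SMDP consists of a finite base MDP and this set. At each decision time the agent picks an action and the adversary simultaneously picks $\tau\in\mathcal U_{c,D}$, with the conventions above. The action is repeated for $d\sim\tau$ base steps, which form an *epoch*. Under *action chunking*, the agent instead picks a sequence of $D$ actions, of which the first $d$ are executed.

**Returns.** With $t$ counting base steps, let
$$J_\gamma=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR_t\quad(0<\gamma<1),\qquad J_1=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}R_t .$$
We write $J_\gamma(\pi)$ for the infimum over adversaries, and $J^*_\gamma=\sup_\pi J_\gamma(\pi)$. Strategies may depend on history unless called stationary.

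We use three classical facts about finite games.

- **(F1)** Discounted values are the unique solution of the Bellman equation, also when the per-stage discount depends on the moves (Shapley, 1953).
- **(F2)** Against a stationary policy, the adversary has a deterministic stationary best response under either criterion (Puterman, 1994).
- **(F3)** The limit $g=\lim_{\gamma\uparrow1}J_\gamma^*$ exists. For each $\varepsilon>0$, each player has a strategy guaranteeing $g$ up to $\varepsilon$ in the expected $N$-stage average for all large $N$. In particular, $J_1^*=g$ (Mertens & Neyman, 1981).

## 3 The Expressive Power of an Adversarial Clock

A *model* is an RMDP or DTR-SMDP together with a criterion $\gamma\in(0,1]$, with its reward left free.

**Definition 1.** A model $\mathcal M'$ *realizes* a model $\mathcal M$ if there are an affine map $R\mapsto R'$ of rewards and a reward-independent map $\pi\mapsto\pi'$ of stationary policies such that, whenever $\|R\|_\infty\le1$,
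$$J'(\pi';R')=J(\pi;R)\quad\text{for every stationary }\pi,\qquad J'^*(R')=J^*(R).$$

In particular, $\pi$ is optimal if and only if $\pi'$ is. The reduction in TRRL has this form, with a linear reward map and $\pi'=\pi$. Affinity prevents a reduction from solving the problem and writing the answer into the reward. Realization is transitive, because returns are positively homogeneous and an intermediate reward can be rescaled into the unit ball.

**Theorem 1 (Exact equivalence).** *Let $D\ge3$ and $1<c<D$. The following hold for average returns and for discounted returns.*

1. *Every DTR-SMDP with clock set $\mathcal U_{c,D}$ is realized by an RMDP with $D-2$ parameters.*
2. *Every RMDP with $q$ parameters and $m$ actions, where $\min(q,m-1)\le D-2$, is realized by an action-repetition DTR-SMDP with clock set $\mathcal U_{c,D}$.*
3. *Some RMDP with $D-1$ parameters and $D$ actions is realized by no DTR-SMDP with maximal delay $D$, whatever its size, mean delay or criterion, even with action chunking.*

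For example, the clock $(c,D)=(2,4)$ used in the experiments of TRRL can express any two parameters per state, but in general not three. The next three subsections give the three parts in more precise forms.

### 3.1 Every clock is a robust MDP with D − 2 parameters

For an action or chunk $a$, let $P^{(d)}(\cdot|s,a)$ be the law of the state after $d$ steps. Let $\bar R_\gamma(s,a,d)$ be the expectation of $\sum_{t<d}\gamma^tR_t$, and put $\ell_d=\sum_{t<d}\gamma^t$.

**Theorem 2.** *For every $\gamma\in(0,1]$, a DTR-SMDP is realized by the following RMDP, with the same states, decisions and criterion, and with $\pi'=\pi$. For $\gamma=1$, take $\Xi_s=\mathcal U_{c,D}$ and*
$$\tilde P=\sum_d\xi_dP^{(d)},\qquad \tilde R=\frac1c\sum_d\xi_d\bar R_1(s,a,d).\tag{1}$$
*For $\gamma<1$, take $\Xi_s=\{\xi\in\Delta_{[D]}:\sum_d\xi_d(d-c)/\ell_d=0\}$ and*
$$\tilde P=\sum_d\xi_d\frac{(\ell_d-1)\delta_s+\gamma^dP^{(d)}}{\gamma\ell_d},\qquad \tilde R=\sum_d\xi_d\frac{\bar R_\gamma(s,a,d)}{\ell_d}.\tag{2}$$
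*Moreover, in every DTR-SMDP, $J^*_\gamma\to J^*_1$ and $J_\gamma(\pi)\to J_1(\pi)$ for stationary $\pi$ as $\gamma\uparrow1$.*

The set (1) is that of TRRL, so its Theorem 3 follows without the unichain assumption. Formula (2) is a discounted form of Schweitzer's (1971) data transformation. Its self-loop absorbs the dependence of the effective discount on the clock. The proof is in Appx. B.1.

### 3.2 Every robust MDP with D − 2 parameters is a clock

**Theorem 3.** *Consider an RMDP with $\min(q,m-1)\le D-2$ and at most $v$ vertices in each $\Xi_s$. There are an action-repetition DTR-SMDP with clock set $\mathcal U_{c,D}$ and $m+1$ actions, and maps $R\mapsto R'$ and $\pi\mapsto\pi'$ as in Definition 1, all independent of $\gamma$, such that*
$$J'_\gamma(\pi')=\kappa_\gamma J_{\beta(\gamma)}(\pi),\qquad J'^*_\gamma=\kappa_\gamma J^*_{\beta(\gamma)}\qquad\text{for all }\gamma\in(0,1].$$
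*Here $\beta$ is an increasing bijection of $(0,1]$, $\kappa_\gamma>0$, and $\kappa_1=1$. For fixed $D$, the number of states is polynomial in $|\mathcal S|,m,v$. If $c\le2$ and $v\le D-1$, it is $O(|\mathcal S|mD^2)$.*

Dividing $R'$ by $\kappa_\gamma$ gives Theorem 1(2). Taking $c=2$ and $D=\max(3,v+1)$ shows that every finite zero-sum stochastic game is realized by a DTR-SMDP of polynomial size.

The construction, given in Appx. B.2, uses holding times as messages from the adversary to the environment. There are three obstacles. The environment cannot see decision times, so it measures runs of equal actions and deters the agent from falsifying them. The mean constraint restricts the messages, so we accept them by a rejection rule whose success probability is the same for every clock. Finally, one message reaches only part of $\Xi_s$, so the adversary first announces which part it will use.

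### 3.3 Extra states cannot replace a parameter

One might hope to transmit more parameters by spreading them over many epochs. This fails already for a single decision. Let $\mathcal H_n$ be the RMDP with actions $[n]$ and $\Xi_{s_0}=\Delta_{[n]}$, in which action $i$ leads to an absorbing state $(i,j)$ with probability $\xi_j$. It has $n-1$ parameters.

**Theorem 4.** *For $n\ge2$, no RMDP with at most $n-2$ parameters realizes $\mathcal H_n$. This holds for any criteria in the two models, even if only rewards independent of $\xi$ are considered in $\mathcal H_n$.*

With $n=D$, Theorems 2 and 4 give Theorem 1(3). The realizing model may have cycles and several recurrent classes, and the policy map may be arbitrary. The proof, in Appx. B.3, compares first-order optimality conditions at two nearby rewards. Under one the optimal policy of $\mathcal H_n$ is unique, and under the other it is not.

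**Corollary 1.** *All DTR-SMDPs with clock set $\mathcal U_{c,D}$ are realized by action-repetition DTR-SMDPs with clock set $\mathcal U_{c',D'}$ if and only if $D\le D'$.*

Thus each increase in the maximal delay adds expressive power, while changing the mean or allowing chunking adds none.

### 3.4 Rectangular DTR-SMDPs are PosSLP-complete

PosSLP asks whether a circuit over $+,-,\times$ with input $1$ computes a positive integer.

**Corollary 2.** *Fix $D\ge3$ and rationals $c\in(1,D)$ and $\gamma\in(0,1)$. Given a rational action-repetition DTR-SMDP and a rational $t$, deciding whether $J^*_\gamma\ge t$ is PosSLP-complete.*

Suilen & Pérez (2026) obtain the same complexity for general $s$-rectangular RMDPs. The hierarchy of Corollary 1 therefore does not show up in the complexity of the value problem. Both corollaries are proved in Appx. B.4.

## 4 Conclusion

Fixed-mean clocks of length $D$ and polytopic $s$-rectangular RMDPs with $D-2$ parameters realize each other, and the number $D-2$ cannot be increased.

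The result has two limits. The converse builds a new base MDP, so it does not imply that adversarial timing in a given simulator protects against a given physical change. The lower bound concerns exact realization, and we do not determine how many states a short clock needs to approximate a model with more parameters.

## A Related Works

**Temporal robustness and semi-Markov models.** TRRL introduced the model, the clock set and the reduction (1), including its chunking version. Its discounted reduction imposes $\mathbb E\gamma^d=\gamma^c$ in place of $\mathbb Ed=c$. Removing holding times by self-loops is due to Schweitzer (1971), and Mondal (2017) studies such a transformation for multichain semi-Markov games. These works go from timing to transitions. Theorem 3 goes the other way.

**Robust MDPs and games.** The correspondence between $s$-rectangular RMDPs and concurrent games is surveyed by Grand-Clément (2026). Grand-Clément et al. (2023) show that stationary policies can be insufficient under average reward, which is why $J^*$ ranges over all policies here. Latha et al. (2026) give strategy-preserving reductions between polytopic $(s,a)$-rectangular models and turn-based games. Suilen & Pérez (2026) give polynomial reductions between discounted $s$-rectangular models and concurrent games. Theorem 4 concerns a different resource, the dimension of the adversary's simultaneous choice.

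**Limits of simultaneous exchange.** Gordon et al. (2010) prove a hierarchy of short primitives for cryptographic fairness. Theorem 4 is similar in spirit, with a different model and proof. The perturbation identity in our proof is of the kind developed by Schweitzer (1968).

## B Proofs

### B.1 Proof of Theorem 2

**Discounted return.** Since $\ell_d-1+\gamma^d=\gamma\ell_d$, the kernel (2) is stochastic. Put $\ell(\tau)=\sum_d\tau_d\ell_d$. The map $\xi_d=\tau_d\ell_d/\ell(\tau)$ is a projective bijection from $\mathcal U_{c,D}$ onto $\Xi_s$, so $\dim\Xi_s=D-2$. For every $V$, $s$ and $a$,
$$(1-\gamma)\tilde R+\gamma\tilde PV-V(s)=\frac1{\ell(\tau)}\sum_d\tau_d\Big[(1-\gamma)\bar R_\gamma(s,a,d)+\gamma^dP^{(d)}V-V(s)\Big].$$
The Bellman residuals of the two models thus differ by a factor in $[1/D,1]$ that does not depend on $a$. For a fixed action distribution, the minimum of one is zero if and only if the minimum of the other is. The same holds for the max–min. By (F1), the policy values and optimal values coincide.

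**Average return.** Let $\mathcal G$ be the RMDP (1). Let $\mathcal G^+$ be the same game with the trajectory of the last epoch added to the state. It has the same strategies as the DTR-SMDP. Its Bellman equation ignores the added record, so $\mathcal G^+$ and $\mathcal G$ have the same limit value $g$ in (F3).

Let $t_N$ be the end of the $N$-th epoch. Under any strategies, $t_N-cN$ is a martingale with increments bounded by $D$, so $\mathbb E|t_N-cN|\le D\sqrt N$. Also,
$$\mathbb E\sum_{t<t_N}R_t=c\,\mathbb E\sum_{i<N}\tilde R_i .$$
Hence the expected $T$-step average in the DTR-SMDP and the expected $\lfloor T/c\rfloor$-stage average in $\mathcal G^+$ differ by $O(T^{-1/2})$, uniformly over strategies.

The strategies of (F3) therefore guarantee $g$ up to $2\varepsilon$ over all long base horizons, which gives $J_1^*=g$. A discounted return is a mixture of finite-horizon averages, and the weight on any bounded set of horizons vanishes as $\gamma\uparrow1$. So $J^*_\gamma\to g$ as well.

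For a stationary $\pi$, apply the same argument with the agent's move made by chance according to $\pi$. ∎

### B.2 Proof of Theorem 3

Put $k=D-1\ge2$.

**Step 1: Symbols.** Assign to a duration $d$ the *symbol* $e=d-1$ if $c\le(D+1)/2$, and $e=D-d$ otherwise. A clock is then any law $(\tau_e)$ on $\{0,\dots,k\}$ with mean
$$\bar c=\min(c-1,D-c)\in(0,k/2].$$
*Accept* symbol $e$ with probability $e/k$. Under every clock, acceptance has probability $\theta=\bar c/k$, and the accepted symbol has law $w_e=e\tau_e/\bar c$ on $[k]$.

Call $w\in\Delta_{[k]}$ *feasible* if $\bar c\sum_ew_e/e\le1$. Such a $w$ arises from the clock with $\tau_e=\bar cw_e/e$ for $e\ge1$ and the remaining mass on $0$. The point masses $\delta_k$ and $\delta_{k-1}$ are feasible, since $\bar c\le k-1$. So is every $w$ with $w_k\ge1-1/k$, since then $\sum_ew_e/e\le2/k$. If $c\le2$, every $w$ is feasible.

**Step 2: Menus.** A *menu* at $s$ is a list $(\eta_1,\dots,\eta_k)$ of points of $\Xi_s$. It *offers* the points $\sum_ew_e\eta_e$ with $w$ feasible. Take all menus in which $\eta_1,\dots,\eta_{k-1}$ are vertices and $\eta_k$ is the average of at most $k^2$ vertices, with repetitions allowed. There are at most $(v+1)^{k^2+k}$ of them.

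These menus offer every convex combination $\xi=\sum_{i=1}^ky_ib_i$ of $k$ vertices. To see this, let
$$\bar y_i=\frac{\lfloor k^2y_i\rfloor}{\sum_j\lfloor k^2y_j\rfloor},\qquad t=\min_{i:\bar y_i>0}\frac{y_i}{\bar y_i}.$$
The denominator of $\bar y_i$ is at least $k^2-k$, so $t\in[1-1/k,1]$. The vector $y-t\bar y$ is nonnegative and has a zero coordinate. Take $\eta_k=\sum_i\bar y_ib_i$ with weight $t$, and the other $k-1$ vertices with their weights in $y-t\bar y$.

Index the menus at each state by strings of $F-1$ bits, repeating menus if necessary. If $c\le2$ and $v\le k$, one menu listing all vertices suffices, and $F=1$.

**Step 3: The base MDP.** Set
$$L=2DF,\qquad\Theta=\theta^F,\qquad\rho=\frac{c-1}{D-1},\qquad K=\frac2{\rho\Theta}.$$
Add an idle action $\circ$. Divide time into *rounds* of $L$ steps, each made of $F$ *frames* of $2D$ steps. A frame is *legal* if its action sequence is
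$$\circ^{\,i}\,a^d\,\circ^{\,2D-i-d},\qquad a\in\mathcal A,\quad 0\le i\le D-1,\quad 1\le d\le D.$$
We call $(a,d)$ its *run*. Every legal frame ends with $\circ$.

At the end of a legal frame, the environment accepts or rejects the symbol $e$ of $d$ as in Step 1. Each of the first $F-1$ frames supplies the bit $\mathbf 1[e=k]$, and these bits select a menu at the simulated state $s$. The last frame, if accepted, supplies the action $a$ and the point $\xi=\eta_e$. The round produces a payoff $r$ and a new simulated state $s'$ as follows.

- If all frames are legal and accepted, then $r=R(s,a,\xi)/\Theta$ and $s'\sim P(\cdot|s,a,\xi)$.
- If all frames are legal and some symbol is rejected, then $r=0$ and $s'=s$.
- If some frame is illegal, then $r=-K$ and $s'=\bot$. Every later round also has $r=-K$ and $s'=\bot$.

The base state stores $s$, the position in the round, the bits read, and flags for rejection and illegality. It also stores the status of the current frame: either *waiting*, or the run so far and whether it has ended. This takes $O(|\mathcal S|L2^FmD)$ states, which gives the stated size bounds.

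The base reward is zero except at the last step of a round. There it is $L$ times the conditional expectation of $r$ given the base state and action. It is affine in $R$, and the base kernel does not depend on $R$.

**Step 4: Accounting.** Let $\gamma<1$ and define
$$\Gamma=\gamma^L,\qquad\omega=1-(1-\Theta)\Gamma,\qquad\beta=\frac{\Theta\Gamma}{\omega},\qquad\kappa_\gamma=\frac{L\gamma^{L-1}(1-\gamma)}{1-\Gamma}.$$
Then $1-\beta=(1-\Gamma)/\omega$, and $\gamma\mapsto\beta$ is an increasing bijection of $(0,1)$. The base return equals $\kappa_\gamma\,\mathbb E[(1-\Gamma)\sum_i\Gamma^ir_i]$.

For $V:\mathcal S\to[-1,1]$, set $V(\bot)=-K$ and
$$Y=(1-\Gamma)r+\Gamma V(s'),\qquad Q_V=(1-\beta)R+\beta PV.$$
We have $Y=-K$ if $s'=\bot$, and $|Y|\le1/\Theta$ otherwise. If $\mathbb EY\ge V(s)$ in every round, conditionally on the past, then telescoping shows that the base return is at least $\kappa_\gamma V(s_0)$. The same holds with both inequalities reversed. Rounds starting at $\bot$ satisfy both.

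Call a policy *honest* if, in each frame, it plays an action of $\mathcal A$ at the first decision time and $\circ$ at all later ones. Any $D$ consecutive steps contain a decision time, so honest play is legal. Each symbol is then accepted with conditional probability $\theta$, and the last action is conditionally independent of the last symbol. Therefore
$$\mathbb EY=V(s)+\omega\Big(\mathbb E\big[Q_V(s,a,\xi)\mid\text{all accepted}\big]-V(s)\Big).\tag{3}$$

Given points $\xi_s$ offered by the menus, define the adversary that *aims at* $(\xi_s)$. While the status is waiting, it uses $\delta_k$ and $\delta_{k-1}$ in the first $F-1$ frames to spell a menu offering $\xi_s$, and it uses the required $w$ in the last frame. At all other decision times it uses the clock supported on durations $\{1,D\}$, which gives $D$ probability $\rho$.

**Step 5: Policy values.** Let $\pi'$ be the honest policy that draws its actions from $\pi(\cdot|s)$. It is stationary in the base MDP and independent of $R$. Let $V$ be the robust $\beta$-discounted value function of $\pi$.

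Against any adversary, the conditional expectation in (3) equals $\sum_a\pi(a|s)Q_V(s,a,\bar\xi)$ for some $\bar\xi\in\Xi_s$. By (F1), this is at least $V(s)$. Aiming at a minimizing vertex gives equality. Hence $J'_\gamma(\pi')=\kappa_\gamma J_\beta(\pi)$. Choosing an optimal $\pi$ gives $J'^*_\gamma\ge\kappa_\gamma J_\beta^*$.

**Step 6: The optimal value.** Now let $V$ be the optimal value function. The matrix game $Q_V(s,\cdot,\cdot)$ has $m$ rows, so the adversary has an optimal mixture of at most $m$ vertices (Shapley & Snow, 1950). By Carathéodory's theorem, its mean $\xi_s$ is also a mixture of at most $q+1$ vertices. Since $\min(m,q+1)\le k$, some menu offers $\xi_s$.

Let the adversary aim at $(\xi_s)$. As $Q_V(s,a,\xi_s)\le V(s)$ for all $a$, equation (3) gives $\mathbb EY\le V(s)$ for every honest policy.

We show by backward induction over the frames of a round that no policy gets a larger $\mathbb EY$ than the best honest one. Let $\varphi(a,d)\in[-1/\Theta,1/\Theta]$ be the best honest value of $\mathbb EY$ after the current frame ends legally with run $(a,d)$. It does not depend on where decision times fall within frames. By induction it bounds every continuation.

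If no run starts in time, then $Y=-K$. Otherwise the run starts at a decision time, because the preceding action was $\circ$ or the process has just begun. Its first epoch has a duration $d$ drawn from the aimed clock, independently of $a$. This epoch ends inside the frame, and the agent then has two options.

- It changes action. The frame is then illegal or has run $(a,d)$, so $\mathbb EY\le\varphi(a,d)$.
- It repeats $a$. With probability $\rho$ the action is held for $D$ more steps, making the frame illegal. So $\mathbb EY\le(1-\rho)/\Theta-\rho K<-1/\Theta\le\varphi(a,d)$.

Thus $\mathbb EY\le\max_a\mathbb E\varphi(a,d)$, which honest play attains. This completes the induction and proves $J'^*_\gamma\le\kappa_\gamma J_\beta^*$.

**Step 7: Average return.** The construction does not depend on $\gamma$. As $\gamma\uparrow1$, both $\beta$ and $\kappa_\gamma$ tend to $1$. Pass to the limit using Theorem 2 for the DTR-SMDP, and (F3) for the RMDP with and without $\pi$ fixed. ∎

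### B.3 Proof of Theorem 4

Suppose that an RMDP $\mathcal N$ with at most $n-2$ parameters realizes $\mathcal H_n$ under its criterion $\beta\in(0,1]$. Let $\mathcal B$ be the set of $n\times n$ matrices with entries in $(-\beta,\beta)$. For $M\in\mathcal B$, give $\mathcal H_n$ reward $0$ at $s_0$ and $M_{ij}/\beta$ at $(i,j)$. The policy $x\in\Delta_{[n]}$ then has worst-case return $\min_j(x^\top M)_j$, and the optimal value is the matrix game value $\operatorname{val}(M)$.

From now on, states are those of $\mathcal N$. Let $\sigma$ range over the finitely many maps that select a vertex at each state. By (F2), there are stationary policies $p(x)$ such that, for all $M\in\mathcal B$,
$$\min_\sigma J(p(x),\sigma;M)=\min_j(x^\top M)_j,\tag{4}$$
$$\min_\sigma J(p,\sigma;M)\le\operatorname{val}(M)\quad\text{for every stationary }p.\tag{5}$$

We use only (4) and (5). We may assume that $J$ is an average return. Indeed, replacing $P$ by $\gamma P+(1-\gamma)\delta_{s_0}$ turns the $\gamma$-return of every stationary pair into its average return. The function $J$ is affine in $M$, and we extend it to all matrices. It is rational and smooth in $p$ on each set of policies with fixed supports.

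**Step 1: Active responses.** Put $E_x=\{M:x^\top M=0\}$. By (4), the affine function $J(p(x),\sigma;\cdot)$ is nonnegative on $E_x\cap\mathcal B$, which is open in $E_x$. So it is either strictly positive there or zero on all of $E_x$. In the second case call $\sigma$ *active*. By (4), some $\sigma$ is active.

For an active $\sigma$, the return factors through $x^\top M$:
$$J(p(x),\sigma;M)=x^\top My_\sigma(x),\qquad\mathbf 1^\top y_\sigma(x)=1.\tag{6}$$
The normalization follows from (4) with $M=\pm\varepsilon\mathbf 1\mathbf 1^\top$.

By the Tarski–Seidenberg theorem, the pairs $(x,p)$ satisfying (4) for all $M\in\mathcal B$ form a semialgebraic set. We use three standard facts (van den Dries, 1998). Such a set admits a semialgebraic selection $x\mapsto p(x)$. A semialgebraic map on an open set is $C^1$ on some nonempty open subset. If it takes finitely many values, it is constant on some nonempty open subset.

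We may thus work on a relatively open set $X$ in the interior of $\Delta_{[n]}$ where $p$ is $C^1$ with constant supports and the set $\Sigma$ of active responses is constant. By (6), each $y_\sigma$ is $C^1$ on $X$. The reachable states and recurrent classes of each chain $(p(x),\sigma)$ are also constant on $X$.

Call a state–vertex pair $(s,b)$ *used* if some $\sigma\in\Sigma$ reaches $s$ from $s_0$ and has $\sigma(s)=b$. Call it *recurrent* if $s$ is recurrent under some such $\sigma$. Write $P_x(s,b)$ and $r_x(s,b)$ for the transition row and reward averaged over $a\sim p_s(x)$, and $P_\sigma$ for the transition matrix under $\sigma$.

**Step 2: A common gain and bias.** After shrinking $X$, there are vectors $g,h$, which are $C^1$ in $x$ and affine in $M$, with the following properties whenever $M\in E_x$. The number $g(s)$ is the average return from $s$ under every $\sigma\in\Sigma$ that reaches $s$, and
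$$g(s)=P_x(s,b)g\qquad\text{for used pairs},\tag{7}$$
$$g(s)+h(s)=r_x(s,b)+P_x(s,b)h\qquad\text{for recurrent pairs}.\tag{8}$$

Define $g(s)$ using one fixed $\sigma\in\Sigma$ that reaches $s$, and set $g(s)=0$ if there is none. Let $M\in E_x\cap\mathcal B$, and let $g^\circ$ be the minimal gain of the adversary's MDP. There is a vector $h^\circ$ with
$$g^\circ(s)\le P_x(s,b)g^\circ,\qquad g^\circ(s)+h^\circ(s)\le r_x(s,b)+P_x(s,b)h^\circ$$
for all pairs (Puterman, 1994, Secs. 9.1 and 9.3).

For $\sigma\in\Sigma$ with gain $g^\sigma$, the vector $w=g^\sigma-g^\circ$ satisfies $w\ge0$, $w\ge P_\sigma w$ and $w(s_0)=0$. So $w$ vanishes on all states that $\sigma$ reaches. This proves the claim about $g$, and hence (7). Averaging the second inequality over the stationary law of a reached recurrent class shows that it is an equality on that class. So the linear system (8) has a solution.

The coefficient matrix of (8) depends only on $x$. Shrink $X$ so that its rank is constant, and define $h$ by its pseudoinverse, which is then $C^1$. All the identities are affine in $M$, so they extend from $E_x\cap\mathcal B$ to $E_x$.

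**Step 3: Statewise derivatives.** Fix $x\in X$, and write $E=E_x$ and $\mathcal T=\{u:\mathbf 1^\top u=0\}$. Let $\mathcal F$ be the space of functions on $\mathcal T\times E$ that are linear in $u$ and affine in $M$. For $z\in\mathbb R^n$, let $f_z(u,M)=u^\top Mz$.

A dot denotes the derivative with respect to $x$ in direction $u$, with $M$ fixed. Define elements of $\mathcal F$ by
$$\alpha_{s,b}=\sum_a\dot p_s(a)\,P(\cdot|s,a,b)g,\qquad\chi_{s,b}=\sum_a\dot p_s(a)\big[R(s,a,b)+P(\cdot|s,a,b)h\big].$$
For $\sigma\in\Sigma$, let $\mu_\sigma(s)$ be the expected long-run frequency of $s$ starting from $s_0$. Let $\nu_\sigma(s)$ be the expected number of visits to $s$ if $s$ is transient, and $0$ otherwise. Put
$$G_{s,\sigma}=\nu_\sigma(s)\,\alpha_{s,\sigma(s)}+\mu_\sigma(s)\,\chi_{s,\sigma(s)}.$$

This is the derivative of $J(\cdot,\sigma;M)$ at $p=p(x)$ when only $p_s$ moves, in direction $\dot p_s$. Indeed, for $p'$ with the same supports, marking its quantities by primes,
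$$J(p',\sigma)-J(p,\sigma)=\nu'^\top_\sigma(P'_\sigma-P_\sigma)g+\mu'^\top_\sigma\big[r'-r+(P'_\sigma-P_\sigma)h\big].$$
To verify this identity, note that $g$ is constant on each reached recurrent class. By (7), the first term therefore telescopes to $\mu'^\top_\sigma g-g(s_0)$. By (8) and the invariance of $\mu'_\sigma$, the second term is $J(p',\sigma)-\mu'^\top_\sigma g$.

Differentiating (6) and using $x^\top M=0$ now gives
$$\sum_sG_{s,\sigma}=f_{y_\sigma(x)}.\tag{9}$$

**Lemma 1.** *The space $W_s=\operatorname{span}\{G_{s,\sigma}:\sigma\in\Sigma\}$ has dimension at most $n-1$.*

*Proof.* The vectors $(1,b)$ with $b\in\Xi_s$ span a space $\Lambda$ of dimension at most $n-1$. Both $\alpha_{s,b}$ and $\chi_{s,b}$ are linear in $(1,b)$. Let $\Lambda'\subseteq\Lambda$ be spanned by the $(1,b)$ with $(s,b)$ recurrent.

For such a pair, every action in the support of $p_s$ keeps the chain in one recurrent class, on which $g$ is constant. Since $\sum_a\dot p_s(a)=0$, we get $\alpha_{s,b}=0$. Thus $\alpha$ vanishes on $\Lambda'$. Finally $W_s\subseteq\chi(\Lambda')+\alpha(\Lambda)$, whose dimension is at most $\dim\Lambda'+(\dim\Lambda-\dim\Lambda')$. ∎

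**Step 4: Multipliers.** For $\lambda\in\Delta_\Sigma$, put $\Phi_s^\lambda=\sum_\sigma\lambda_\sigma G_{s,\sigma}\in W_s$. Call $\lambda$ a *multiplier for* $M\in E$ if $\Phi^\lambda_s(u,M)=0$ for all $s$ and all $u\in\mathcal T$.

**Lemma 2.** *If $M\in E\cap\mathcal B$ and $My=0$ for some $y\in\Delta_{[n]}$, then $M$ has a multiplier.*

*Proof.* Here $\operatorname{val}(M)=0$. If there is no multiplier, the separating hyperplane theorem gives directions $u_s\in\mathcal T$ with $\sum_sG_{s,\sigma}(u_s,M)>0$ for all $\sigma\in\Sigma$. Consider the policy that plays $p_s(x+tu_s)$ at each $s$. For small $t>0$, its return is positive against every active $\sigma$. By continuity it is also positive against every inactive $\sigma$. This contradicts (5). ∎

**Lemma 3.** *If $\lambda$ is a multiplier for $M$ and $u^\top M=0$, then $G_{s,\sigma}(u,M)=0$ for every $s$ and every $\sigma\in\operatorname{supp}\lambda$.*

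*Proof.* We have $M\in E_{x+tu}$ for all small $t$, so (7) and (8) can be differentiated along this segment. At $(u,M)$ this gives
$$G_{s,\sigma}=\nu_\sigma(s)\,(\dot g-P_\sigma\dot g)(s)+\mu_\sigma(s)\,(\dot g+\dot h-P_\sigma\dot h)(s).$$
Also, $\dot g$ is constant on each reached recurrent class of $\sigma$.

Let $S_\lambda$ be the set of states reached by some $\sigma\in\operatorname{supp}\lambda$. Suppose that $\zeta=\max_{S_\lambda}\dot g$ is positive, and let $C\subseteq S_\lambda$ be the set of maximizers. Fix $\sigma\in\operatorname{supp}\lambda$. Each of its reached recurrent classes lies inside $C$ or outside it, so the terms in $\dot h$ cancel when summed over $C$:
$$\sum_{s\in C}G_{s,\sigma}=\sum_{s\in C}\nu_\sigma(s)\big(\zeta-P_\sigma\dot g(s)\big)+\zeta\mu_\sigma(C).$$
All terms on the right are nonnegative. The $\lambda$-average of the left side is zero, so they all vanish. The states of $C$ reached by $\sigma$ then form a closed set with no recurrent state, and this set must be empty. As this holds for every $\sigma\in\operatorname{supp}\lambda$, it contradicts $C\ne\emptyset$. The same argument with $-u$ excludes a negative minimum. Hence $\dot g=0$ on $S_\lambda$.

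We are left with $G_{s,\sigma}=\mu_\sigma(s)(\dot h-P_\sigma\dot h)(s)$ for $\sigma\in\operatorname{supp}\lambda$. Multiply $\Phi_s^\lambda(u,M)=0$ by $\dot h(s)$ and sum over $s$. By the invariance of $\mu_\sigma$,
$$0=\frac12\sum_\sigma\lambda_\sigma\sum_{s,s'}\mu_\sigma(s)P_\sigma(s'|s)\big(\dot h(s)-\dot h(s')\big)^2 .$$
Every summand vanishes, which proves the lemma. ∎

**Step 5: A generic degenerate reward.** Choose a basis $u_1,\dots,u_{n-1}$ of $\mathcal T$. Together with $x$, it is a basis of $\mathbb R^n$. So the rows $m_j=u_j^\top M$ identify $E$ with the space of all $(n-1)\times n$ matrices, preserving rank and kernel. In particular, $z\mapsto f_z$ is injective. Let $\mathcal F_0$ be its image.

**Lemma 4.** *If $f\in\mathcal F$ vanishes whenever $u^\top M=0$, then $f\in\mathcal F_0$.*

*Proof.* The affine function $f(u_j,\cdot)$ vanishes when $m_j=0$, so it equals $m_jz_j$ for some $z_j\in\mathbb R^n$. For $j\ne l$, the function $f(u_j+u_l,\cdot)=m_jz_j+m_lz_l$ vanishes when $m_l=-m_j$. Hence $z_j=z_l$. ∎

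Put $Z_s=\{z:f_z\in W_s\}$. By Lemma 1, $\dim Z_s\le n-1$, and equality forces $W_s\subseteq\mathcal F_0$. We claim that there are a nonzero $u^0\in\mathcal T$ and a matrix $M^0\in E\cap\mathcal B$ with $(u^0)^\top M^0=0$ such that:

- **(a)** $M^0$ has rank $n-2$, and $M^0y^0=0$ for some strictly positive $y^0\in\Delta_{[n]}$;
- **(b)** $M^0$ is injective on every $Z_s$ of dimension at most $n-2$;
- **(c)** $G_{s,\sigma}(u^0,M^0)\ne0$ whenever $G_{s,\sigma}\notin\mathcal F_0$.

In the coordinates above, the pairs with $u\ne0$ and $u^\top M=0$ are parametrized by $M=(|u|^2I-uu^\top)N$, with $N$ an arbitrary $(n-1)\times n$ matrix. These matrices have rank at most $n-2$.

Each of the finitely many conditions in (b) and (c) says that some polynomial in $(u,N)$ does not vanish. For (b), take a sum of squared minors. None of these polynomials is identically zero. For (b), choose $M$ with a two-dimensional kernel meeting $Z_s$ only in $0$. For (c), use Lemma 4. So (b) and (c) hold on a dense set of parameters.

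Condition (a) and $M\in\mathcal B$ hold on a nonempty open set of parameters, because the kernel varies continuously among matrices of constant rank. This proves the claim.

**Step 6: The contradiction.** Choose $y^i\to y^0$ in $\Delta_{[n]}$, outside all the proper subspaces $Z_s$. The matrices $M^0-(M^0y^i)\mathbf 1^\top$ lie in $E$, annihilate $y^i$, and tend to $M^0$. Perturb them within $\{M\in E:My^i=0\}$ to obtain $M^i\to M^0$ with $\ker M^i=\mathbb Ry^i$.

For large $i$, Lemma 2 gives a multiplier $\lambda^i$ for $M^i$. Pass to a subsequence with $\lambda^i\to\lambda$. By continuity, $\lambda$ is a multiplier for $M^0$. We show that $\Phi_s^\lambda$ is the zero function at every state.

*Case $\dim Z_s\le n-2$.* By Lemma 3 and (c), $G_{s,\sigma}\in\mathcal F_0$ for all $\sigma\in\operatorname{supp}\lambda$. So $\Phi^\lambda_s=f_z$ for some $z\in Z_s$. The multiplier condition, together with $x^\top M^0=0$, gives $M^0z=0$. By (b), $z=0$.

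*Case $\dim Z_s=n-1$.* Here $W_s\subseteq\mathcal F_0$, so $\Phi_s^{\lambda^i}=f_{z^i}$ for some $z^i\in Z_s$. The multiplier condition gives $M^iz^i=0$, so $z^i\in Z_s\cap\mathbb Ry^i=\{0\}$. Letting $i\to\infty$ gives $\Phi_s^\lambda=0$.

Summing over states and using (9), we obtain $\sum_\sigma\lambda_\sigma y_\sigma(x)=0$. By (6), the coordinates of this vector sum to $1$. This contradiction proves the theorem. ∎

### B.4 Proofs of the corollaries

**Corollary 1.** If $D\le D'$, apply Theorem 2 and then Theorem 3. If $D>D'$, then $\mathcal H_{D'}$ has at most $D-2$ parameters, so some DTR-SMDP with clock set $\mathcal U_{c,D}$ realizes it. A realization of that process with maximal delay $D'$ would contradict Theorem 1(3) by transitivity. ∎

**Corollary 2.** Suilen & Pérez (2026, Theorem 24) prove that comparing the value of a rational discounted concurrent stochastic game with a rational threshold is PosSLP-complete. Formula (2) produces such a game in polynomial time, which gives the upper bound.

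For hardness we need games with one parameter per state. We use the numerator–denominator encoding of Asadi & Chatterjee (2026) and spell out gadgets with two moves per player. Let $\beta=\beta(\gamma)$ be the discount from Theorem 3. The gadgets do not depend on it.

Start with absorbing states of rewards $1,0,-1$, and give all other states reward $0$. Each state will have a twin of opposite value. Given states with values $u,w\in[-1,1]$, build two kinds of gate.

- *Average.* Move to either state with probability $1/2$. The value is $\beta(u+w)/2$.
- *Product.* The players choose $i,j\in\{\pm1\}$, and the process moves uniformly to one of three states with values $ij$, $iu$, $jw$. If the choices have means $x,y$, the payoff is $\frac\beta3[(x+w)(y+u)-uw]$. The value is therefore $-\beta uw/3$.

Using twins as inputs gives both gates with either sign.

Represent each integer $z$ of the circuit by states with values $u$ and $t>0$ such that $z=u/t$. The input $1$ is represented by $(1,1)$. The gates above produce
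$$\tfrac\beta3\,(uu',\ tt')\quad\text{for }zz',\qquad\tfrac{\beta^2}6\,(ut'\pm u't,\ tt')\quad\text{for }z\pm z',$$
where the last denominator uses an average with $0$.

Let $z$ be the output of the circuit, and start at the numerator state of $z-1$. The value is nonnegative if and only if $z>0$. This RMDP has two actions and one parameter. Theorem 3 converts it in polynomial time into a rational DTR-SMDP whose value has the same sign. ∎
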